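\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf Exchanging the Summands: A Short Proof for the Stationary Dynamic Horseshoe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theoretical result of \citet{cho} on the Dynamic Shrinkage Process (DSP). The result says that, for autoregressive coefficient $\pm 1/2$, the stationary log-variance is logistic and the marginal prior density lies strictly between two explicit logarithms. We obtain the logistic law by exchanging the two arguments of one convolution integral, which is never evaluated. The density bounds then follow by integrating one pointwise inequality. The proof recovers the original constants without characteristic functions, infinite products, gamma-function identities or the exponential integral. As an extension, we prove the identifiability theorem of the same paper from a fourth cumulant, which also closes a gap in the original argument.
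\end{abstract}

\section{Introduction}\label{sec:intro}
Shrinkage priors hold most parameters of a model near zero while leaving a few free to be large. In sparse estimation, the standard example is the horseshoe \citep{carvalho}. In time series, the Dynamic Shrinkage Process (DSP) of \citet{kowal} lets the amount of shrinkage persist from one period to the next. It has been used for trend filtering \citep{kowal}, for seasonal models with drifting coefficients \citep{fagerberg}, and for volatility estimation \citep{cho}.

The main theoretical result of \citet{cho}, given as their Theorems 1--3, describes the stationary version of this prior. They first establish convergence of the moving average series for the log-variance. They then identify its law as logistic when the autoregressive coefficient is $\pm1/2$, and deduce two-sided bounds on the marginal density.

Their proof has three substantial inputs: (1) Kolmogorov's three-series theorem; (2) the moment generating functions of the hyperbolic secant and logistic laws, matched through an infinite cosine product and Euler's reflection formula; and (3) tabulated bounds on the exponential integral \citep[5.1.20]{abramowitz}. The third input follows \citet{carvalho} and remains in use \citep[Lemma A.1]{zhai}.

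The shortest alternative to the second step that we know comes from the self-decomposability of the logistic law \citep{sim,pitman,jurek,james}. It rests on the identity
\[
\frac{2\pi r}{\sinh(2\pi r)}=\frac{1}{\cosh(\pi r)}\cdot\frac{\pi r}{\sinh(\pi r)},
\]
which says that one step of the autoregression preserves a logistic characteristic function. That route still requires the Fourier transforms of two densities, usually found by residues or by the reflection formula, together with the uniqueness theorem for characteristic functions.

We prove this classical invariance directly from the distribution function. The key observation is that the lower and upper tail probabilities of the standard logistic law are both exponential tilts of the DSP innovation density. The odds after one autoregressive step can therefore be read off from the commutativity of convolution. We have not found this argument in the literature. The other steps adapt known devices, which are credited where they appear and proved in full. No result from the cited papers is assumed.

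Section~\ref{sec:model} states the three theorems on DSP and gives the idea of each proof. Section~\ref{sec:joint} treats identifiability of the joint model for mean and variance. Appendix~\ref{app:proofs} contains the complete proofs. Theorems are numbered as in \citet{cho}.

\section{Methodology}\label{sec:model}
We first recall the prior and the two distributions involved. We then take up, in order, convergence of the series, its law, and the marginal density.

\subsection{The Dynamic Horseshoe Prior}
The dynamic horseshoe is the DSP with independent $Z(1/2,1/2,0,1)$ innovations $\eta_t$, whose density is
\begin{equation}\label{eq:g}
g(s)=\frac{e^{s/2}}{\pi(1+e^{s})},\qquad s\in\mathbb{R}.
\end{equation}
For a fixed coefficient $\phi$, the log-variance satisfies $v_t=\mu+\phi(v_{t-1}-\mu)+\eta_t$. Its moving average form is $v_t=\mu+z_t$, where
\[
z_t:=\sum_{\ell=0}^{\infty}\phi^{\ell}\eta_{t-\ell}.
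\]
A variable $L$ is $\mathrm{Logistic}(0,2)$ if $\Prob(L\le z)=e^{z/2}/(1+e^{z/2})$. This law is symmetric about zero, and its definition can be restated in terms of odds:
\begin{equation}\label{eq:odds}
\Prob(L\le z)=e^{z/2}\,\Prob(L>z)\qquad\text{for all } z\in\mathbb{R}.
\end{equation}

\subsection{The Stationary Distribution and its Properties}
\begin{theorem}\label{th:1}
With probability one, the series $z_t$ converges when $|\phi|<1$ and diverges when $|\phi|\ge1$.
\end{theorem}
\begin{proof}
In the first case the series of absolute values has finite mean. In the second, the terms do not tend to zero. Appendix~\ref{app:1} records this standard argument.
\end{proof}

\begin{theorem}\label{th:2}
For $|\phi|=1/2$, the almost sure limit $z_t$ has the $\mathrm{Logistic}(0,2)$ distribution.
\end{theorem}
\begin{proof}
The substitution $s\mapsto z-s$ in a convolution shows that \eqref{eq:odds} survives one step of the autoregression. Iteration gives the claim; see Appendix~\ref{app:2}.
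\end{proof}

The passage from one step to the infinite series is the usual backward iteration of random contractions \citep{chamayou,diaconis}. On the scale $e^{s/2}$, our substitution is an inversion, a device that \citet{bhadra16} use for other mixture identities.

\begin{theorem}\label{th:3}
Take $|\phi|=1/2$ and $\mu=0$, so that $v_t=z_t$. Put $\lambda_t:=\exp\{v_t/2\}$ and let $[\Delta h_t\mid\lambda_t]\sim N(0,\lambda_t^2)$. The marginal density $f$ of $\Delta h_t$ satisfies
\[
K_L\log\Big(1+\frac{4}{x^2}\Big)<f(x)<K_U\log\Big(1+\frac{2}{x^2}\Big),\qquad x\ne0,
\]
with $K_L=1/(8\sqrt{2\pi})$ and $K_U=1/(2\sqrt{2\pi})$. In particular, $f(x)\to\infty$ as $x\to0$.
\end{theorem}
\begin{proof}
Each of the three expressions is an integral of $e^{-x^2u/2}$ against an elementary weight in $u>0$, and the three weights are ordered pointwise; see Appendix~\ref{app:3}.
\end{proof}

The representation of the logarithm is Frullani's integral, which \citet{bhadra17} use to write their horseshoe-like prior as a Gaussian scale mixture. They quote the horseshoe bounds as motivation for that prior. Here the representation proves the bounds, so the exponential integral is not needed.

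\section{Identifiability Jointly in Mean and Variance}\label{sec:joint}
\citet{cho} also study a trend filter in which both the mean and the log-variance evolve. For $t=1,\ldots,T$,
\begin{equation}\label{eq:joint}
y_t=\beta_t+e^{h_t/2}\epsilon_t,\qquad
\beta_t=\sum_{s\le t}S_{ts}\,\omega_{\beta,s},\qquad
h_t=\sum_{s\le t}S_{ts}\,\omega_{h,s}.
\end{equation}
The variables $\epsilon_t\sim N(0,1)$, $\omega_{\beta,t}\sim N(0,\sigma^2_{\beta,t})$ and $\omega_{h,t}\sim N(0,\sigma^2_{h,t})$ are mutually independent. The known matrix $\mathbf{S}$ inverts $k$th-order differencing, so it is lower triangular with $S_{tt}=1$.

\begin{theorem}\label{th:4}
Model \eqref{eq:joint} is identifiable at both levels of the hierarchy. The law of $\boldsymbol{y}$ given $(\boldsymbol{\beta},\boldsymbol{h})$ determines $(\boldsymbol{\beta},\boldsymbol{h})$, and the law of $\boldsymbol{y}$ with $(\boldsymbol{\beta},\boldsymbol{h})$ integrated out determines every $\sigma^2_{\beta,t}$ and $\sigma^2_{h,t}$.
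\end{theorem}
\begin{proof}
The Gaussian term $\beta_t$ contributes nothing to the fourth cumulant of $y_t$, which therefore isolates $\Var(h_t)$; see Appendix~\ref{app:4}.
\end{proof}

The original argument uses only the covariance matrix of $\boldsymbol{y}$, and this is not enough. The parameters $\sigma^2_{\beta,T}$ and $\sigma^2_{h,T}$ enter that matrix only through the entry $\Var(y_T)=\Var(\beta_T)+\exp\{\Var(h_T)/2\}$, so a small increase in one can be offset by a decrease in the other. The fourth cumulant separates them.

\section{Conclusion}
The stationary law of the dynamic horseshoe at $|\phi|=1/2$ follows from one substitution, and its marginal density bounds follow from one chain of elementary inequalities. The argument also explains the role of the value $1/2$. Halving a $\mathrm{Logistic}(0,2)$ variable gives a distribution function with denominator $1+e^{s}$, the same as that of the innovation density \eqref{eq:g}. The two factors in the convolution then agree up to an exponential tilt and can be exchanged.

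\begin{thebibliography}{99}
\bibitem[Abramowitz and Stegun(1964)]{abramowitz}
M.~Abramowitz and I.~A. Stegun. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem[Bhadra et~al.(2016)]{bhadra16}
A.~Bhadra, J.~Datta, N.~G. Polson, and B.~Willard. Global-local mixtures. arXiv:1604.07487, 2016.

\bibitem[Bhadra et~al.(2017)]{bhadra17}
A.~Bhadra, J.~Datta, N.~G. Polson, and B.~Willard. Horseshoe regularization for feature subset selection. arXiv:1702.07400, 2017.

\bibitem[Carvalho et~al.(2010)]{carvalho}
C.~M. Carvalho, N.~G. Polson, and J.~G. Scott. The horseshoe estimator for sparse signals. \emph{Biometrika}, 97:465--480, 2010.

\bibitem[Chamayou and Letac(1991)]{chamayou}
J.-F. Chamayou and G.~Letac. Explicit stationary distributions for compositions of random functions and products of random matrices. \emph{Journal of Theoretical Probability}, 4:3--36, 1991.

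\bibitem[Cho and Matteson(2024)]{cho}
J.~B. Cho and D.~S. Matteson. Smoothing variances across time: Adaptive stochastic volatility. arXiv:2408.11315, 2024 (revised version).

\bibitem[Diaconis and Freedman(1999)]{diaconis}
P.~Diaconis and D.~Freedman. Iterated random functions. \emph{SIAM Review}, 41:45--76, 1999.

\bibitem[Fagerberg et~al.(2026)]{fagerberg}
G.~Fagerberg, M.~Villani, and R.~Kohn. Time-varying multi-seasonal ARMA models. arXiv:2608.11481, 2026.

\bibitem[James(2010)]{james}
L.~F. James. Lamperti-type laws. \emph{Annals of Applied Probability}, 20:1303--1340, 2010.

\bibitem[Jurek and Yor(2004)]{jurek}
Z.~J. Jurek and M.~Yor. Selfdecomposable laws associated with hyperbolic functions. \emph{Probability and Mathematical Statistics}, 24, 2004. arXiv:1009.3542.

\bibitem[Kowal et~al.(2019)]{kowal}
D.~R. Kowal, D.~S. Matteson, and D.~Ruppert. Dynamic shrinkage processes. \emph{Journal of the Royal Statistical Society, Series B}, 81:781--804, 2019.

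\bibitem[Pitman and Yor(2003)]{pitman}
J.~Pitman and M.~Yor. Infinitely divisible laws associated with hyperbolic functions. \emph{Canadian Journal of Mathematics}, 55:292--330, 2003.

\bibitem[Sim(1993)]{sim}
C.~H. Sim. First-order autoregressive logistic processes. \emph{Journal of Applied Probability}, 30:467--470, 1993.

\bibitem[Zhai and Ro\v{c}kov\'a(2026)]{zhai}
P.~S. Zhai and V.~Ro\v{c}kov\'a. Horseshoe predictive inference. arXiv:2604.16661, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Theorems}\label{app:proofs}

\subsection{Theorem 1}\label{app:1}
Since $g(s)\le e^{-|s|/2}$, we have $\E|\eta_0|<\infty$. If $|\phi|<1$, then
\[
\E\sum_{\ell\ge0}|\phi^\ell\eta_{t-\ell}|=\frac{\E|\eta_0|}{1-|\phi|}<\infty,
\]
so the series converges absolutely almost surely. The independent events $\{|\eta_{t-\ell}|>1\}$ share a positive probability, so almost surely infinitely many occur. If $|\phi|\ge1$, the terms of the series therefore fail to tend to zero. \qed

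\subsection{Theorem 2}\label{app:2}
Let $L\sim\mathrm{Logistic}(0,2)$ be independent of all the innovations, and let $\eta$ be any one of them. By symmetry, $\phi L$ has the law of $L/2$. Comparing with \eqref{eq:g},
\[
\Prob(\phi L\le w)=\frac{e^{w}}{1+e^{w}}=\pi e^{w/2}g(w),\qquad
\Prob(\phi L>w)=\frac{1}{1+e^{w}}=\pi e^{-w/2}g(w).
\]
Condition on $\eta=s$, and then substitute $s\mapsto z-s$:
\begin{align*}
\Prob(\eta+\phi L\le z)
&=\pi\int_{\mathbb{R}}e^{(z-s)/2}g(z-s)g(s)\,ds\\
&=\pi\int_{\mathbb{R}}e^{s/2}g(z-s)g(s)\,ds
=e^{z/2}\,\Prob(\eta+\phi L>z).
\end{align*}
The last equality uses $e^{s/2}=e^{z/2}e^{-(z-s)/2}$. By \eqref{eq:odds}, $\eta+\phi L$ has the same law as $L$.

Now set $W_n:=\sum_{\ell=0}^{n-1}\phi^\ell\eta_{t-\ell}+\phi^nL$, so that $W_0=L$. Passing from $W_n$ to $W_{n+1}$ replaces $L$ by $\eta_{t-n}+\phi L$, which has the same law and is also independent of $\eta_t,\ldots,\eta_{t-n+1}$. Hence every $W_n$ is $\mathrm{Logistic}(0,2)$. By Theorem~\ref{th:1}, $W_n\to z_t$ almost surely, so $z_t$ has this law too. \qed

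\subsection{Theorem 3}\label{app:3}
By Theorem~\ref{th:2} and symmetry, the precision $U:=\lambda_t^{-2}=e^{-z_t}$ has distribution function $\sqrt u/(1+\sqrt u)$, and hence density $1/\{2\sqrt u\,(1+\sqrt u)^2\}$. For $x\neq0$, therefore,
\begin{equation}\label{eq:f}
f(x)=\E\bigg[\sqrt{\frac{U}{2\pi}}\,e^{-x^2U/2}\bigg]
=K_U\int_0^\infty\frac{e^{-x^2u/2}}{(1+\sqrt u)^2}\,du.
\end{equation}
For $a>0$, writing $(1-e^{-au})/u=\int_0^a e^{-su}\,ds$ and integrating in $u$ first gives
\begin{equation}\label{eq:log}
\int_0^\infty e^{-x^2u/2}\,\frac{1-e^{-au}}{u}\,du
=\int_0^a\frac{ds}{s+x^2/2}=\log\Big(1+\frac{2a}{x^2}\Big).
\end{equation}
For every $u>0$,
\begin{equation}\label{eq:chain}
\frac{1-e^{-2u}}{4u}<\frac{1}{2(1+u)}\le\frac{1}{(1+\sqrt u)^2}<\frac{1}{1+u}<\frac{1-e^{-u}}{u}.
\end{equation}
The first inequality holds because $1-e^{-2u}=2\tanh u/(1+\tanh u)$ and $\tanh u<u$. The middle two, which \citet{cho} also use, say that $0<2\sqrt u\le1+u$. The last is equivalent to $e^u>1+u$.

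Multiply \eqref{eq:chain} by $K_Ue^{-x^2u/2}$ and integrate over $u>0$. By \eqref{eq:f}, and by \eqref{eq:log} with $a=2$ and $a=1$,
\[
\frac{K_U}{4}\log\Big(1+\frac{4}{x^2}\Big)<f(x)<K_U\log\Big(1+\frac{2}{x^2}\Big).
\]
Since $K_U/4=K_L$, these are the stated bounds. The lower one tends to infinity as $x\to0$. \qed

\subsection{Theorem 4}\label{app:4}
Given $(\boldsymbol{\beta},\boldsymbol{h})$, the variable $y_t$ has mean $\beta_t$ and variance $e^{h_t}$, which proves the first claim. For the second, $\beta_t$ and $h_t$ are independent centered Gaussians with variances
\begin{equation}\label{eq:BH}
B_t=\sum_{s\le t}S_{ts}^2\,\sigma^2_{\beta,s},\qquad H_t=\sum_{s\le t}S_{ts}^2\,\sigma^2_{h,s}.
\end{equation}
Thus $\E y_t^2=B_t+e^{H_t/2}$ and $\E y_t^4=3B_t^2+6B_te^{H_t/2}+3e^{2H_t}$, so
\[
\E y_t^4-3(\E y_t^2)^2=3e^{H_t}(e^{H_t}-1).
\]
The right side is strictly increasing in $H_t\ge0$. The law of $y_t$ therefore determines $H_t$, and then $B_t=\E y_t^2-e^{H_t/2}$. Since $S_{tt}=1$, the equations \eqref{eq:BH} give $\sigma^2_{\beta,t}$ and $\sigma^2_{h,t}$ successively for $t=1,\ldots,T$. \qed

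\end{document}
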